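\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\D{{\cal D}}
\def\A{{\cal A}}
\def\G{{\cal G}}
\def\PP{{\cal P}}
\def\R{{\mathbb R}}
\def\PROB{{\mathbb P}}
\def\EXP{{\mathbb E}}
\def\IND{{\mathbb I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sinc}{sinc}
\allowdisplaybreaks

\begin{document}

\title{Optimal rates for testing lossless feature selection in classification under H\"older-type smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y$ be a binary label, $X$ a $d$-dimensional feature vector, and $\Delta$ the increase of the Bayes error when only a given proper subvector $X_S$ is kept. We find the minimax rate for testing $\Delta=0$, up to constant factors. The regression functions of $Y$ on $X$ and on $X_S$ are both assumed to lie in a known class of smoothness $\beta$. Three settings are covered: H\"older functions with $\beta\le1$ and an arbitrary distribution on the unit cube; the modified Lipschitz condition with exponent $\beta\le 1$ and no distance ties; and H\"older functions with any $\beta>0$ and a density on the cube bounded away from zero and infinity. Put $a_n=(\log n/n)^{\beta/(d+2\beta)}$. The smallest detectable loss is of order $a_n/(\log n)^2$, whereas the minimax error of estimating $\Delta$, or the Bayes error itself, is of order $a_n/\log n$. A single confidence interval attains both orders for $\Delta$, and it yields a rate-optimal test of $\Delta\le t$ for every tolerance $t$ up to a fixed constant. Our statistic is a polynomial in regression estimates of several resolutions, whose degrees fall as the resolution gets finer. For H\"older balls in Gaussian white noise, the same construction closes the logarithmic gaps left by Lepski, Nemirovski and Spokoiny for estimating the $L_1$ norm, and by Juditsky and Nemirovski for testing nonnegativity in $L_1$ distance.
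\end{abstract}

\section{Introduction}

How small can the damage done by discarding features be, if it is still to be detected from $n$ observations? We answer this question for binary classification with smooth regression functions.

Let $Y$ be a $\pm1$-valued label and $X=(X^{(1)},\dots,X^{(d)})$ a feature vector. For a nonempty proper subset $S$ of $\{1,\dots,d\}$ put $X_S=(X^{(i)},i\in S)$. Write $L^*$ and $L^*(S)$ for the Bayes error probabilities based on $X$ and on $X_S$. The excess risk is
\[
\Delta=L^*(S)-L^*,
\]
and the selection $S$ is lossless if $\Delta=0$.

Gy\"orfi, Linder and Walk \cite{GLW}, continuing \cite{GW}, gave a nearest-neighbor test of $\Delta=0$ with a threshold that does not depend on $d$. It is consistent against every fixed alternative. The main assumption behind its Type I error bound is a modified Lipschitz condition on the regression of $Y$ on $X_S$. They proposed studying the power against separated alternatives as a function of $n$ and $d$. Such a study needs regularity conditions. Without them, estimates of the Bayes error can converge arbitrarily slowly (Antos et al.\ \cite{ADG}), and the conditional independence version of losslessness has no consistent test (Sutherland \cite{Sut}). For squared loss, Lundborg et al.\ \cite{LKSS} found the minimax separation under smoothness and design conditions. The excess risk is then a quadratic functional. In classification it is not smooth, and other methods are needed.

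We assume that the regressions of $Y$ on $X$ and on $X_S$ both have smoothness $\beta$, in one of the three senses of Definition~\ref{def}. The class is known, and the assumption is made under both hypotheses. Set
\begin{equation}
\label{rates}
a_n=\Big(\frac{\log n}{n}\Big)^{\frac{\beta}{d+2\beta}},\qquad
\rho_n=\frac{a_n}{\log n},\qquad
\delta_n(t)=\frac{\rho_n}{\min\{\log n,\ \log(e+\rho_n/t)\}},
\end{equation}
with $\rho_n/0=\infty$. We prove that the minimax gap $\delta$ for testing $\Delta\le t$ against $\Delta\ge t+\delta$ is of order $\delta_n(t)$, uniformly for $t$ between $0$ and a fixed constant. In particular, losslessness can be tested exactly down to the order
\[
\delta_n(0)=\frac{a_n}{(\log n)^2}.
\]
The minimax error of estimating $\Delta$ or $L^*$ is of order $\rho_n$.

Thus the power of every test suffers from the curse of dimensionality, even if its threshold does not. Testing is nevertheless easier than learning, by a factor that grows with the dimension. Take Lipschitz regression functions. The minimax excess error of a classification rule is of order $n^{-1/(d+2)}$ (Yang \cite{Yang}). Bringing it down to $\rho_n$ takes about $n(\log n)^{d+1}$ observations, and bringing it down to $\delta_n(0)$ takes about $n(\log n)^{2d+3}$.

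The closest earlier results concern a function on $[0,1]$ observed in Gaussian white noise. Lepski, Nemirovski and Spokoiny \cite{LNS} estimated the $L_1$ norm of a H\"older function at the rate $(n\log n)^{-\beta/(2\beta+1)}$, and proved a lower bound that is smaller by a power of $\log n$. Juditsky and Nemirovski \cite{JN} determined the rate for testing nonnegativity, again up to logarithmic factors. Han, Jiao and Mukherjee \cite{HJM} showed that $(n\log n)^{-\beta/(2\beta+1)}$ is the exact rate for the $L_1$ norm over Nikolskii--Besov balls with a finite integrability index. This excludes H\"older balls, for which, to our knowledge, both gaps have remained open. Theorem~\ref{white} closes them in $L_1$, for every smoothness and dimension. The $n\log n$ rate turns out not to be optimal over H\"older balls.

The power of $n$ in \eqref{rates} is the one that \cite{LNS,JN} lead one to expect. Our lower bounds use the moment matching method of those papers and of Cai and Low \cite{CL}. The main new ingredient is in the upper bound. The usual method fixes a bandwidth $h$ and estimates without bias a polynomial approximation to the absolute value of the smoothed function. Its error is of order $h^\beta+(nh^d\log n)^{-1/2}$. We remove almost all of the first term by Taylor corrections built from estimates of finer resolution. These estimates are much noisier. However, the increments between successive resolutions decrease geometrically at every point, so the degrees of the corrections can decrease geometrically too. All the corrections together inflate the variance by only a small power of $n$.

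Section~\ref{sec-class} contains the test, the upper and lower bounds (Theorems~\ref{upper} and~\ref{lower}), and the bias correction lemma on which the upper bounds rest (Lemma~\ref{core}). Section~\ref{sec-white} treats white noise. All proofs are in Section~\ref{sec-proofs}.

\section{Optimal tests of lossless feature selection}
\label{sec-class}

Put $d'=|S|$, so that $1\le d'<d$, and let
\[
\widehat X=X_S,\qquad m(x)=\EXP[Y\mid X=x],\qquad \widehat m(\widehat x)=\EXP[Y\mid \widehat X=\widehat x].
\]
Let $\mu$ and $\widehat\mu$ be the distributions of $X$ and $\widehat X$, and let $S_{x,r}$ be the closed Euclidean ball with center $x$ and radius $r$. Write $u^-=\max\{-u,0\}$ and $u^+=\max\{u,0\}$. By \cite[Theorem 2.2]{DGL}, the error probability $L(g)$ of a $\pm1$-valued decision $g$ satisfies
\begin{equation}
\label{excess}
L(g)-L^*=\int (gm)^-\,d\mu .
\end{equation}

Fix $\beta>0$ and $\Lambda\ge1$, and let $\underline\beta$ be the largest integer smaller than $\beta$. The H\"older ball $\Sigma(\beta,\Lambda)$ on a unit cube consists of the functions whose partial derivatives of orders $0,\dots,\underline\beta$ are bounded by $\Lambda$, and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older with constant $\Lambda$.

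\begin{definition}
\label{def}
We consider three classes of distributions of $(X,Y)$.
\begin{itemize}
\item[$\PP_1$:] Here $\beta\le1$, the vector $X$ has an arbitrary distribution on $[0,1]^d$, and $m,\widehat m\in\Sigma(\beta,\Lambda)$.
\item[$\PP_2$:] Here $\beta\le 1$, the measure $\mu$ on $\R^d$ vanishes on all spheres, and
\[
|m(x)-m(z)|\le\Lambda\,\mu(S_{x,\|x-z\|})^{\beta/d}
\]
for all $x,z$ in its support. The same holds with $(\widehat\mu,\widehat m,d')$ in place of $(\mu,m,d)$.
\item[$\PP_3$:] Here $\beta>0$ is arbitrary, $X$ has a density on $[0,1]^d$ with values in $[1/\Lambda,\Lambda]$, and $m,\widehat m\in\Sigma(\beta,\Lambda)$.
\end{itemize}
\end{definition}

For $\beta=1$, the inequality in $\PP_2$ is the modified Lipschitz condition of \cite{CD,DGW} used in \cite{GLW}. In all three classes $\mu$ is unknown. In $\PP_1$ we break distance ties by appending to both $X$ and $\widehat X$ an independent coordinate that is uniform on $[0,1/n]$. Spheres then have measure zero, while $m$, $\widehat m$, $L^*$ and $L^*(S)$ do not change.

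We first define the polynomial behind the statistic. Let
\[
q=2^{-\min\{\beta,1\}/(2d)},\qquad R=1+\frac4{1-q},\qquad \ell=\kappa\log n,
\]
where $\kappa\in(0,1/4]$ is a small constant fixed in the proof. Let $J$ be the least integer with $q^J\le\ell^{-7}$, and define the degrees
\[
p_j=\big\lceil 2R^{3/2}\ell\, q^{(j-1)/2}\big\rceil+2J,\qquad 1\le j\le J .
\]
Then $J=O(\log\ell)$, and for $\ell\ge 2$
\begin{equation}
\label{budget}
\sum_{j=1}^J jp_j\le C\ell
\end{equation}
with $C$ depending only on $q$. For an entire function $\Phi$, a real number $\theta_0$ and an array $V=(V_{j,i}:\ j\le J,\ i\le p_j)$, put
\begin{equation}
\label{poly}
\A_\Phi(\theta_0,V)=\sum_{r_1=0}^{p_1}\cdots\sum_{r_J=0}^{p_J}
\Phi^{(r_1+\dots+r_J)}(\theta_0)\prod_{j=1}^J\frac{V_{j,1}\cdots V_{j,r_j}}{r_j!}.
\end{equation}

We describe the procedure for $3n$ i.i.d.\ observations. This is harmless, because multiplying $n$ by a constant changes \eqref{rates} only by constant factors, uniformly in $t$. Split the data into a pilot sample $\D_n$ of size $n$, further feature vectors $X_1',\dots,X_n'$, and blocks of size $N=\lfloor n/\log n\rfloor$ indexed by the pairs $(j,i)$. By \eqref{budget} there are enough blocks if $\kappa$ is small.

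From $\D_n$ we compute a regression estimate $m_0$, a local error scale $H(x)$ whose mean is of order $a_n$, and a plug-in decision $g_n$ that uses only $\widehat x$. From each block we compute regression estimates $m_1,\dots,m_J$ of increasing resolution. For $\PP_1$ and $\PP_2$, $m_j$ is the $k_j$-nearest-neighbor estimate, where
\[
k_0=\lceil a_n^{-2}\log n\rceil,\qquad k_j=\lceil 2^{-j}a_n^{-2}\rceil\quad(j\ge1).
\]
For $\PP_3$ it is a piecewise polynomial least squares estimate. The remaining details are in the proof of Lemma~\ref{base}. Let $U_{j,i}=m_j-m_{j-1}$ be computed from block $(j,i)$, except that $m_0$ always means the pilot estimate. Our statistic is
\begin{equation}
\label{stat}
T_n(\Phi)=\frac1n\sum_{l=1}^n\tau_\Phi(X_l'),\qquad
\tau_\Phi(x)=H(x)\,\A_\Phi\Big(\frac{g_n(x)m_0(x)}{H(x)},\frac{g_n(x)U(x)}{H(x)}\Big).
\end{equation}

We use two kinds of functions $\Phi$. Let $K_\ell$ be the probability density proportional to $\sinc^4(\ell v/4)$, where $\sinc v=(\sin v)/v$. For integers $1\le s\le\ell$ put
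\begin{align*}
\Psi(u)&=\int(u+v)^-K_\ell(v)\,dv,\\
\chi_s(u)&=\cos\big(\ell\sqrt{u(u+4s/\ell)}\big),\qquad
\Phi_s(u)=\Psi(u+s/\ell)+\frac{\chi_s(u)}{\ell s}.
\end{align*}
These functions are entire, since $\Psi''=K_\ell$ and the cosine is even. The function $\Psi$ approximates $u^-$ uniformly. The function $\chi_s$ is a classical analogue of a Chebyshev polynomial: it is bounded by $1$ for $u\ge0$ and rises steeply just to the left of $0$. With a sufficiently large constant $B$, define
\begin{equation}
\label{interval}
I_n=\big[T_n(\Psi)-B\rho_n,\ T_n(\Psi)+B\rho_n\big]\cap
\Big[0,\ \min_{1\le s\le\ell}\Big(2T_n(\Phi_s)+\frac{B\rho_n}{s}\Big)\Big].
\end{equation}

\begin{theorem}
\label{upper}
Let $\PP$ be one of $\PP_1,\PP_2,\PP_3$, and let $\alpha\in(0,1)$. There are constants $\kappa$, $B$ and $C$, depending only on $d,\beta,\Lambda,\alpha$, such that the following hold for all sufficiently large $n$, uniformly over $\PP$.
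\begin{itemize}
\item[\rm(a)] With probability at least $1-\alpha$, the interval $I_n$ contains $\Delta$ and has length at most $C\delta_n(\Delta)$.
\item[\rm(b)] For any $t\ge0$, reject the hypothesis $\Delta\le t$ if $\sup I_n>t+C\delta_n(t)$. This test errs with probability at most $\alpha$ whenever $\Delta\le t$ or $\Delta>t+C\delta_n(t)$.
\item[\rm(c)] There are estimates $\Delta_n$ and $L_n$ with
$\EXP|\Delta_n-\Delta|\le C\rho_n$ and $\EXP|L_n-L^*|\le C\rho_n$.
\end{itemize}
\end{theorem}

None of these orders can be improved.

\begin{theorem}
\label{lower}
Let $\PP$ be one of $\PP_1,\PP_2,\PP_3$. There are $c,t_0>0$, depending only on $d,\beta,\Lambda$, such that the following hold, even if $X$ is known to be uniform on $[0,1]^d$.
\begin{itemize}
\item[\rm(a)] Uniformly over $t\in[0,t_0]$ and over all tests based on $n$ observations,
\[
\sup_{\PP:\ \Delta\le t}\PROB\{\text{reject}\}
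+\sup_{\PP:\ \Delta\ge t+c\delta_n(t)}\PROB\{\text{accept}\}\ge1-o(1).
\]
\item[\rm(b)] For all sufficiently large $n$, every estimate of $\Delta$ or of $L^*$ has mean absolute error at least $c\rho_n$ for some distribution in $\PP$.
\end{itemize}
\end{theorem}

\noindent\emph{Remarks:}
\begin{itemize}
\item[(i)] The rates do not depend on $d'$. The smoothness of $\widehat m$ is used only to find the decision $g_n$, and it is not needed for estimating $L^*$. Unlike in \cite{GLW}, our Type I error bound uses the smoothness of $m$. The results are asymptotic, and we make no claim about the size of the constants.
\item[(ii)] A tolerance $t\le\rho_nn^{-\epsilon}$, with $\epsilon>0$ fixed, costs only a constant factor. But for any fixed $b>0$, the tolerance $t=\rho_n/(\log n)^b$ already raises the gap to order $\rho_n/\log\log n$. For the passage from testing to estimation for discrete distributions, see Canonne et al.\ \cite{CJKL}.
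\end{itemize}

The test in \cite{GLW} exploits the bias of the absolute value of a nearest-neighbor estimate. Here such bias has to be removed, and the next lemma does so. We write $\|Z\|_2=(\EXP|Z|^2)^{1/2}$.

\begin{lemma}
\label{core}
Fix $A\ge2$. Let $\theta,\theta_0,\dots,\theta_J$ be real numbers with $|\theta_j-\theta|\le q^j$. Let the $V_{j,i}$ be independent, with $\EXP V_{j,i}=\theta_j-\theta_{j-1}$ and $\|V_{j,i}\|_2\le A^j$. Let $\Phi$ be entire, and suppose that for some $b_0$, $|b_1|\le1$ and $G\ge0$,
\begin{equation}
\label{growth}
|\Phi(\theta+z)-b_0-b_1z|\le G\exp\big(R\ell\sqrt{|z|}\big)
\qquad\text{for all complex }|z|\le R.
\end{equation}
Put $\A=\A_\Phi(\theta_0,V)$. This is an affine function of each $V_{j,i}$; denote its slope by $\partial_{j,i}\A$. Then, for $\ell\ge\ell_0(q)$,
\begin{itemize}
\item[\rm(a)] $|\EXP\A-\Phi(\theta)|\le(1+G)\ell^{-4}$;
\item[\rm(b)] $\|\A-b_0\|_2$ and all $\|\partial_{j,i}\A\|_2$ are at most $(1+G)e^{C\ell}$, where $C=C(q,A)$.
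\end{itemize}
\end{lemma}

Estimating the terms of a Taylor expansion by products of independent estimates is a known device; see, e.g., Koltchinskii and Li \cite{KL}. Telescoping over resolutions is familiar from multilevel Monte Carlo (Giles \cite{Giles}). The point of Lemma~\ref{core} is the choice of the degrees. They are large enough for (a), and small enough for \eqref{budget} to absorb noise that grows exponentially in $j$.

\section{The $L_1$ norm and nonnegativity in white noise}
\label{sec-white}

Suppose now that we observe
\[
Z(dx)=f(x)\,dx+n^{-1/2}W(dx),\qquad x\in[0,1]^d,
\]
where $W$ is standard Gaussian white noise. The counterpart of \eqref{excess} is $\int f^-$, the $L_1$ distance of $f$ from the cone of nonnegative functions.

\begin{theorem}
\label{white}
Let $d\ge1$, $\beta>0$ and $\Lambda\ge1$ be known, and let $f$ range over $\Sigma(\beta,\Lambda)$.
\begin{itemize}
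\item[\rm(a)] The minimax mean absolute error of estimating $\int|f|$ is of order
\[
\rho_n=n^{-\frac{\beta}{d+2\beta}}(\log n)^{-\frac{d+\beta}{d+2\beta}} .
\]
\item[\rm(b)] The conclusions of Theorem~\ref{upper}(a),(b) and Theorem~\ref{lower}(a) hold with $\Delta=\int f^-$. In particular, the minimax separation for testing $f\ge0$ against $\int f^-\ge\delta$ is of order
\[
\delta_n(0)=n^{-\frac{\beta}{d+2\beta}}(\log n)^{-\frac{2d+3\beta}{d+2\beta}} .
\]
\end{itemize}
\end{theorem}

The rate in (a) is smaller than $(n\log n)^{-\beta/(d+2\beta)}$ by the factor $(\log n)^{d/(d+2\beta)}$.

\section{Proofs}
\label{sec-proofs}

Throughout, $n$ is sufficiently large. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise they depend only on $d,\beta,\Lambda$; in particular, they do not depend on $\kappa$.

\subsection{Some properties of local estimates}

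We use the Efron--Stein inequality \cite[Theorem 3.1]{BLM}. For a function $F$ of independent variables, it bounds $\Var F$ by the sum, over the variables, of the expected variance of $F$ with respect to that variable. If $F$ is symmetric in $N$ i.i.d.\ variables and $F'$ does not depend on the first one, it gives
\begin{equation}
\label{ES}
\Var F\le N\,\EXP(F-F')^2 .
\end{equation}
We also use the cone covering lemma \cite[Lemma 6.2]{GKKW}: for every probability measure $\mu$ on $\R^D$, every point $z$ and every $u>0$,
\begin{equation}
\label{cone}
\mu\{x:\ \mu(S_{x,\|x-z\|})\le u\}\le\gamma_Du,
\end{equation}
where $\gamma_D$ depends only on $D$.

\begin{lemma}
\label{base}
For each of $\PP_1,\PP_2,\PP_3$, one can choose $m_0$, $H$, $g_n$ as functions of $\D_n$, and $m_1,\dots,m_J$ as functions of a block, so that the following hold uniformly over the class.
\begin{itemize}
\item[\rm(a)] For each $x$ in the support of $\mu$, with probability at least $1-n^{-3}$ over $\D_n$, we have $|m_0(x)-m(x)|\le H(x)$ and, for $1\le j\le J$,
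\[
|\EXP m_j(x)-m(x)|\le q^jH(x),\qquad \|m_j(x)-m(x)\|_2\le2^{dj}H(x).
\]
\item[\rm(b)] $a_n\le H\le C\ell^7$ and $\EXP\int H\,d\mu\le Ca_n$.
\item[\rm(c)] $\Var\int\phi\, m_j\,d\mu\le CN^{-1}\int\phi^2\,d\mu$ for $1\le j\le J$ and $\phi\in L_2(\mu)$.
\item[\rm(d)] $\EXP L(g_n)-L^*(S)\le a_nn^{-c}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The classes $\PP_1$ and $\PP_2$.} Put $u(x,z)=\mu(S_{x,\|x-z\|})$. Since spheres have measure zero, $u(x,X)$ is uniform on $[0,1]$. Let $u_0=2k_0/n$ and $u_j=2k_j/N$ for $j\ge1$. As $2^J$ is at most a power of $\log n$, we have
\begin{equation}
\label{uj}
k_j\ge n^c,\qquad u_j^{\beta/d}\le Ca_n2^{-j\beta/d}=Ca_nq^{2j},\qquad 0\le j\le J.
\end{equation}
Let $\Omega_j(x)$ be the supremum of $|m(z)-m(x)|$ over the points $z$ of the support with $u(x,z)\le u_j$. By Chernoff's bound, all neighbors used by $m_j(x)$ are such points, except with probability $e^{-k_j/4}$. Hence, for $j\ge1$,
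\[
|\EXP m_j(x)-m(x)|\le\Omega_j(x)+2e^{-k_j/4},\qquad
\|m_j(x)-m(x)\|_2\le\Omega_j(x)+Ck_j^{-1/2}.
\]
By Hoeffding's inequality, $|m_0(x)-m(x)|\le\Omega_0(x)+3a_n$ except with probability $n^{-4}$.

In $\PP_2$ we have $\Omega_j\le\Lambda u_j^{\beta/d}$. So (a) and (b) hold with $H=Ca_n$.

In $\PP_1$, let $R_j(x)$ be the distance from $x$ to its $\lceil2nu_j\rceil$th nearest neighbor in $\D_n$, and put
\[
H(x)=C\Big(a_n+\sum_{j=0}^Jq^{-j}R_j(x)^\beta\Big).
\]
Except with probability $e^{-nu_j/3}$, the ball $\{z:u(x,z)\le u_j\}$ contains fewer than $2nu_j$ points of $\D_n$. In that case $\Omega_j(x)\le\Lambda R_j(x)^\beta$. This proves (a), and clearly $a_n\le H\le Cq^{-J}\le C\ell^7$.

To bound the mean of $H$, let $R_{(k)}$ be the distance from an independent copy of $X$ to its $k$th nearest neighbor in $\D_n$. For $2/n\le r\le\sqrt{d+1}$, the support can be split into at most $Cr^{-d}$ sets of diameter at most $r$. Also $p\,\PROB\{\mathrm{Bin}(n,p)<k\}\le k/(n+1)$ for every $p$. Therefore
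\[
\PROB\{R_{(k)}>r\}\le C(k/n)r^{-d}.
\]
This bound is trivial for the other values of $r$. Since $\beta<d$, integration gives $\EXP R_{(k)}^\beta\le C(k/n)^{\beta/d}$. By \eqref{uj}, $\EXP\int R_j^\beta\,d\mu\le Ca_nq^{2j}$, and (b) follows.

For (c), write $k=k_j$ and let $X_1$ be the first feature vector of the block. Deleting the first observation changes $m_j(x)$ by at most $2/k$, and only if $X_1$ is among the $k$ nearest neighbors of $x$. Given $X_1=z$, this has probability
\[
\PROB\{\mathrm{Bin}(N-1,u(x,z))<k\}\le e\cdot e^{-Nu(x,z)/(4k)}=:w(x,z)^2,
\]
by Markov's inequality applied to $e^{-\mathrm{Bin}/k}$. We have $\int w(x,z)\,\mu(dz)\le Ck/N$ by uniformity, and $\int w(x,z)\,\mu(dx)\le Ck/N$ by \eqref{cone}. Now \eqref{ES}, Minkowski's inequality and the Cauchy--Schwarz inequality give
\[
\Var\int\phi\, m_j\,d\mu
\le\frac{4N}{k^2}\int\Big(\int|\phi(x)|w(x,z)\,\mu(dx)\Big)^2\mu(dz)
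\le\frac CN\int\phi^2\,d\mu .
\]

For (d), let $g_n=\sgn\widehat m_n$, where $\widehat m_n$ is the $k$-nearest-neighbor estimate of $\widehat m$ from $\D_n$ and $\sgn 0=1$. Put $\bar d=d-1/2$, which exceeds both $d'$ and $\beta$. Then
\[
\EXP L(g_n)-L^*(S)\le\EXP\int|\widehat m_n-\widehat m|\,d\widehat\mu
\le k^{-1/2}+C(k/n)^{\beta/\bar d}.
\]
In $\PP_1$ this follows from the covering argument above, with exponent $\bar d$. In $\PP_2$ it follows from Jensen's inequality, because the mass of the $k$-nearest-neighbor ball has mean $k/(n+1)$. The best $k$ gives the bound $Cn^{-\beta/(\bar d+2\beta)}\le a_nn^{-c}$.

\medskip
\emph{The class $\PP_3$.} Partition $[0,1]^d$ into cubes of side $h_j=1/\lceil2^ja_n^{-1/\beta}\rceil$. Put $\nu_0=nh_0^d$ and $\nu_j=Nh_j^d$ for $j\ge1$. Then $\nu_0\asymp a_n^{-2}\log n$ and $\nu_j\asymp2^{-dj}a_n^{-2}\ge n^c$.

Take an orthonormal basis, containing the constant $1$, of the polynomials of degree at most $\underline\beta$ on the unit cube. Let $\pi_Q$ be this vector of polynomials transported affinely to a cube $Q$, and set to zero outside $Q$. The mean of the Gram matrix $\nu_j^{-1}\sum_l\pi_Q(X_l)\pi_Q(X_l)^T$ has its eigenvalues in $[1/\Lambda,\Lambda]$. Call $Q$ regular if the eigenvalues of the Gram matrix itself lie in $[1/(2\Lambda),2\Lambda]$. Let $m_j$ be the least squares polynomial on each regular cube, and $0$ elsewhere. By Bernstein's inequality for bounded summands, with probability at least $1-e^{-n^c}$ all cubes are regular, both before and after the first observation is deleted.

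On a regular cube, $m_j(x)$ is a linear combination of at most $2\Lambda\nu_j$ labels. The weights are bounded by $C/\nu_j$ and reproduce polynomials of degree $\underline\beta$. Thus $|m_j|\le C$. Given the features, the bias on a regular cube is at most $Ch_j^\beta\le Ca_nq^j$, and the variance is at most $C/\nu_j$. Together with Hoeffding's inequality for $m_0$, this gives (a) and (b) with $H=Ca_n$.

On the event of regularity, deleting the first observation changes the Gram matrix and the normalized right-hand side of the normal equations by at most $C/\nu_j$, and only in the cube containing $X_1$. The same is then true of $m_j$. By \eqref{ES},
\[
\Var\int\phi\, m_j\,d\mu\le\frac{CN}{\nu_j^2}\sum_Q\mu(Q)^2\int_Q\phi^2d\mu+CNe^{-n^c}\int\phi^2d\mu,
\]
and (c) follows from $\mu(Q)\le\Lambda h_j^d$. Finally, the same estimate in dimension $d'$, with side of order $n^{-1/(d'+2\beta)}$, estimates $\widehat m$ with expected $L_1$ error at most $Cn^{-\beta/(d'+2\beta)}$. Its sign satisfies (d).
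\end{proof}

\subsection{Proof of Theorem~\ref{upper}}

\begin{proof}[Proof of Lemma~\ref{core}]
The expression \eqref{poly} is linear in $\Phi$. For the affine function $b_0+b_1(u-\theta)$ it equals
\[
b_0+b_1\Big(\theta_0-\theta+\sum_{j=1}^JV_{j,1}\Big).
\]
Its mean differs from $b_0$ by at most $q^J\le\ell^{-7}$, its $L_2$ distance from $b_0$ is at most $1+JA^J$, and its slopes are at most $1$ in absolute value. It remains to treat the case $b_0=b_1=0$.

Put $D_j=\theta_j-\theta_{j-1}$ and $d_j=2q^{j-1}$. Then
\begin{equation}
\label{dj}
|D_j|\le d_j,\qquad \sum_{i\ge j}2d_i\le(R-1)q^{j-1}.
\end{equation}

(a) Let $F(z_1,\dots,z_J)=\Phi(\theta_0+z_1+\dots+z_J)$. Let $\Pi_j$ truncate the Taylor series in $z_j$ about $0$ after degree $p_j$. With $D=(D_1,\dots,D_J)$, independence gives $\EXP\A=(\Pi_1\cdots\Pi_JF)(D)$, while $F(D)=\Phi(\theta_J)$. Hence
\begin{equation}
\label{tele}
\Phi(\theta_J)-\EXP\A=\sum_{j=1}^J\big((\mathrm{Id}-\Pi_j)\Pi_{j+1}\cdots\Pi_JF\big)(D).
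\end{equation}
Suppose that an entire function of $z_i$ is bounded by $b$ on $|z_i|\le2d_i$. By Cauchy's estimate, its $r$th Taylor term at $D_i$ is at most $b2^{-r}$ in modulus. So its truncation at $D_i$ is at most $2b$, and the remainder is at most $b2^{-p_i}$.

Apply this to the variables $z_j,\dots,z_J$ in the $j$th term of \eqref{tele}. The other variables keep their values $D_1,\dots,D_{j-1}$. The argument of $\Phi$ is therefore $\theta_{j-1}+z_j+\dots+z_J$, which by \eqref{dj} is within $Rq^{j-1}$ of $\theta$. By \eqref{growth} and the definition of $p_j$, the $j$th term is at most
\[
2^{J-j-p_j}\,G\exp\big(R^{3/2}\ell q^{(j-1)/2}\big)\le G\,2^{-J-j}.
\]
Since $q\ge1/2$, the sum in \eqref{tele} is at most $G\ell^{-7}$ in modulus. Moreover $|\Phi|\le eG$ on the disc of radius $(R\ell)^{-2}$ about $\theta$. The Schwarz lemma gives
\[
|\Phi(\theta_J)-\Phi(\theta)|\le2eG(R\ell)^2q^J\le2eR^2G\ell^{-5}.
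\]
Adding these bounds and the one for the affine part proves (a).

(b) Cauchy's estimate on the disc of radius $R-1$ about $\theta_0$ gives
\[
|\Phi^{(p)}(\theta_0)|\le p!\,Ge^{R^{3/2}\ell}(R-1)^{-p}.
\]
We have $1\le A^j/d_j\le(A/q)^j$. By independence and \eqref{budget},
\[
\Big\|\prod_jV_{j,1}\cdots V_{j,r_j}\Big\|_2\le\prod_jA^{jr_j}
\le(A/q)^{\sum_jjp_j}\prod_jd_j^{r_j}\le e^{C\ell}\prod_jd_j^{r_j}.
\]
The triangle inequality, the multinomial theorem and \eqref{dj} now yield
\[
\|\A\|_2\le Ge^{C\ell}\sum_{p\ge0}\Big(\frac{d_1+\dots+d_J}{R-1}\Big)^p\le2Ge^{C\ell}.
\]
The slope $\partial_{j,i}\A$ is a sum of some of the same terms with one factor $V_{j,i}$ removed. Since $A^j\ge1$, it obeys the same bound.
\end{proof}

\begin{lemma}
\label{means}
Let $\theta$, $\theta_j$ and $V$ be as in Lemma~\ref{core}, and let $1\le s\le\ell$. For large $\ell$,
\begin{gather}
\big|\EXP\A_\Psi(\theta_0,V)-\theta^-\big|\le C/\ell,\label{mean1}\\
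\frac{\theta^-}2-\frac C{\ell s}\le\EXP\A_{\Phi_s}(\theta_0,V)\le3e^{2s}\theta^-+\frac C{\ell s}.\label{mean2}
\end{gather}
Moreover, $\Psi$ and $\Phi_s$ satisfy \eqref{growth} with $|b_0|\le|\theta|+C$ and $G\le Ce^{2\ell}$.
\end{lemma}

\begin{proof}
On the real line $-1\le\Psi'\le0$. Since $K_\ell$ is symmetric,
\begin{equation}
\label{psi}
0\le\Psi(u)-u^-=\int_{|u|}^\infty(v-|u|)K_\ell(v)\,dv\le\frac{C}{\ell(1+\ell|u|)^2}.
\end{equation}
For complex $z$ we have $|\Psi''(z)|=|K_\ell(z)|\le C\ell e^{\ell|\operatorname{Im}z|}$. Hence $\Psi$ and its real translates satisfy \eqref{growth} with $G=C\ell$, where $b_0+b_1z$ is the tangent line at $\theta$. By Lemma~\ref{core}(a), the bias for these functions is at most $C\ell^{-3}$. With \eqref{psi}, this proves \eqref{mean1}.

Put $\sigma=s/\ell\le1$ and $\varepsilon=1/(\ell s)$. For complex $u$ write $u+2\sigma=x+iy$, and let $\zeta=u(u+4\sigma)=(x+iy)^2-4\sigma^2$. Then
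\[
|\zeta|^2=(x^2+y^2-4\sigma^2)^2+16\sigma^2y^2,\qquad
\operatorname{Re}\zeta=x^2-y^2-4\sigma^2 .
\]
Consequently
\[
|\operatorname{Im}\sqrt\zeta|^2=\frac{|\zeta|-\operatorname{Re}\zeta}2
\le(4\sigma^2-x^2)^++y^2+2\sigma|y|.
\]
Define $\omega\ge0$ by $\omega^2=(4\sigma^2-(\theta+2\sigma)^2)^+$. The function $(4\sigma^2-x^2)^+$ is $4\sigma$-Lipschitz. So for $u=\theta+z$ with $|z|\le R$,
\[
|\operatorname{Im}\sqrt\zeta|\le\omega+\sqrt{6|z|+|z|^2}\le\omega+R\sqrt{|z|}.
\]
Thus $\chi_s$ satisfies \eqref{growth} with $b_0=b_1=0$ and $G=e^{\ell\omega}\le e^{2s}$. This proves the last assertion of the lemma.

If $-4\sigma\le\theta\le0$, then $\chi_s(\theta)=\cosh(\ell\omega)$. Otherwise $\omega=0$ and $|\chi_s(\theta)|\le1$. In both cases $1+e^{\ell\omega}\le3(2+\chi_s(\theta))$. By Lemma~\ref{core}(a), the bias for $\chi_s$ is at most $(2+\chi_s(\theta))/2$. Since $\ell^{-3}\le\varepsilon$, we get
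\begin{equation}
\label{sandwich}
\Psi(\theta+\sigma)+\tfrac12\varepsilon\chi_s(\theta)-C\varepsilon
\le\EXP\A_{\Phi_s}(\theta_0,V)\le
\Psi(\theta+\sigma)+\tfrac32\varepsilon\chi_s(\theta)+C\varepsilon .
\end{equation}

For the lower bound in \eqref{mean2}, note that $\Psi\ge0$ and $\chi_s\ge-1$ on the real line. This settles $\theta\ge0$. If $-2\sigma\le\theta<0$, then $\omega^2\ge2\sigma|\theta|$, so $\varepsilon\chi_s(\theta)\ge\varepsilon\ell^2\omega^2/2\ge|\theta|$. If $\theta<-2\sigma$, then $\Psi(\theta+\sigma)\ge|\theta|/2$.

For the upper bound, \eqref{psi} gives $\Psi(\theta+\sigma)\le\Psi(\sigma)+\theta^-\le C\varepsilon+\theta^-$. If $\theta\ge-\varepsilon$, then $\ell^2\omega^2\le4\ell^2\sigma\varepsilon=4$, so $\chi_s(\theta)\le\cosh2$. If $\theta<-\varepsilon$, then $\varepsilon\chi_s(\theta)\le e^{2s}\theta^-$. Inserting these bounds in \eqref{sandwich} completes the proof.
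\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}(a)]
Let $\G$ be the set of points of the support at which the inequalities of Lemma~\ref{base}(a) hold. It is determined by $\D_n$, and $\EXP\mu(\G^c)\le n^{-3}$. For $\Phi=\Psi$ or $\Phi=\Phi_s$, put
\[
T_n^\circ(\Phi)=\frac1n\sum_{l=1}^n\tau_\Phi(X_l')\IND_{\{X_l'\in\G\}},\qquad
\bar T_n(\Phi)=\EXP[T_n^\circ(\Phi)\mid\D_n].
\]
With probability at least $1-n^{-2}$, we have $T_n(\Phi)=T_n^\circ(\Phi)$ for all these $\Phi$.

Condition on $\D_n$ and fix $x\in\G$. Lemmas~\ref{core} and~\ref{means} apply with $A=2^{d+1}$ and
\[
\theta=\frac{g_nm}{H},\qquad\theta_0=\frac{g_nm_0}H,\qquad
\theta_j=\frac{g_n\EXP m_j}{H}\quad(j\ge1),\qquad V=\frac{g_nU}H,
\]
all evaluated at $x$. Put $\Delta'=\int_\G(g_nm)^-d\mu$ and $\bar H=\int H\,d\mu$. Multiply \eqref{mean1} and \eqref{mean2} by $H(x)$ and integrate over $\G$. This gives
\begin{equation}
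\label{condmean}
|\bar T_n(\Psi)-\Delta'|\le\frac{C\bar H}\ell,\qquad
\frac{\Delta'}2-\frac{C\bar H}{\ell s}\le\bar T_n(\Phi_s)\le3e^{2s}\Delta'+\frac{C\bar H}{\ell s}.
\end{equation}

Next we bound the variance, still given $\D_n$. Conditioning on the blocks shows that
\[
\Var T_n^\circ(\Phi)\le\frac1n\int_\G\EXP\tau_\Phi^2\,d\mu+\Var\int_\G\tau_\Phi\,d\mu .
\]
We have $H|\theta|\le1$ and $H\le C\ell^7$. So by Lemma~\ref{core}(b), the first term is at most $e^{C\ell}/n$. For the second term, apply the Efron--Stein inequality with the blocks as variables. As a function of block $(j,i)$, the integral equals a constant plus $\int\phi\,U_{j,i}\,d\mu$. Here $\phi=\IND_\G\,g_n\,\partial_{j,i}\A_\Phi$ does not depend on that block. Lemma~\ref{base}(c) and Lemma~\ref{core}(b) bound the contribution of the block by $e^{C\ell}/N$. There are at most $C\ell$ blocks, so
\[
\Var(T_n^\circ(\Phi)\mid\D_n)\le e^{C\ell}/N=n^{C\kappa}/N .
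\]

Note that $a_n^2\ge n^{-1}n^{d/(d+2\beta)}$. Also, by \eqref{excess},
\[
|\Delta'-\Delta|\le L(g_n)-L^*(S)+\mu(\G^c).
\]
Together with Lemma~\ref{base}(d), this shows that there is a $c_1>0$ such that, for all sufficiently small $\kappa$,
\begin{equation}
\label{small}
\EXP|T_n^\circ(\Phi)-\bar T_n(\Phi)|\le a_nn^{-2c_1},\qquad
\EXP|\Delta'-\Delta|\le a_nn^{-2c_1}.
\end{equation}
Fix such a $\kappa\le c_1/4$. From now on constants may depend on $\kappa$ and $\alpha$.

Apply Markov's inequality and a union bound over the at most $\ell+1$ functions $\Phi$. With probability at least $1-\alpha$, we have $\bar H\le Ca_n$, and $|\Delta'-\Delta|$ and all $|T_n(\Phi)-\bar T_n(\Phi)|$ are at most $a_nn^{-c_1}$. Since $e^{2s}\le n^{c_1/2}$, on this event \eqref{condmean} gives
\[
|T_n(\Psi)-\Delta|\le B\rho_n,\qquad
\Delta-\frac{B\rho_n}s\le2T_n(\Phi_s)\le6e^{2s}\Delta+\frac{B\rho_n}s
\]
for all $s$, provided $B$ is large enough. Hence $\Delta\in I_n$, and the length of $I_n$ is at most
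\begin{equation}
\label{length}
\min\Big\{2B\rho_n,\ \min_{1\le s\le\ell}\Big(6e^{2s}\Delta+\frac{2B\rho_n}s\Big)\Big\}.
\end{equation}

Let $s_*=\rho_n/\delta_n(\Delta)\le\log n$. If $\kappa s_*<1$, the first term in \eqref{length} is at most $2B\delta_n(\Delta)/\kappa$. Otherwise take $s=\lfloor\kappa s_*\rfloor$, which lies in $[\kappa s_*/2,\ell]$. Then $s_*\ge4$ and $e^{s_*}\le e+\rho_n/\Delta$, so $\Delta\le2\rho_ne^{-s_*}$. It follows that
\[
e^{2s}\Delta\le2\rho_ne^{-s_*/2}\le2\rho_n/s_* .
\]
In both cases \eqref{length} is at most $C\delta_n(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}(b) and (c)]
On the event in (a), $\Delta\le\sup I_n\le\Delta+C\delta_n(\Delta)$. Since $\delta_n$ is nondecreasing, (b) follows.

Let $\Delta_n$ be $T_n(\Psi)$ truncated to $[0,1]$. By \eqref{condmean}, \eqref{small} and Lemma~\ref{base}(b),
\[
\EXP|\Delta_n-\Delta|\le n^{-2}+2a_nn^{-2c_1}+Ca_n/\ell\le C\rho_n .
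\]
If $g_n$ is replaced by the constant decision $1$, the same argument gives an estimate of $\int m^-d\mu$ with error at most $C\rho_n$. By \eqref{excess},
\begin{equation}
\label{Lstar}
L^*=\PROB\{Y=-1\}-\int m^-\,d\mu .
\end{equation}
A relative frequency estimates the first term with error $n^{-1/2}=o(\rho_n)$. This gives $L_n$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

We use two inequalities of Bernstein; see \cite[Chapter 4]{DL}. If a polynomial $Q$ of degree at most $r$ is bounded by $1$ on $[-1,1]$, then
\[
|Q'(u)|\le\frac r{\sqrt{1-u^2}}\quad(|u|<1),\qquad
|Q(z)|\le\max_\pm\big|z\pm\sqrt{z^2-1}\big|^r\le e^{r|z|}\quad(z\in\mathbb C).
\]
After an affine change of variable, the middle bound on $|Q(z)|$ shows that for every polynomial $P$ of degree at most $r$ and all $b,x>0$,
\begin{equation}
\label{extrap}
|P(-x)|\le e^{2r\sqrt{x/b}}\max_{[0,b]}|P| .
\end{equation}

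\begin{lemma}
\label{priors}
There is an absolute constant $c_0\in(0,1/10]$ with the following property. For every integer $M\ge1$, each of the conditions below is met by two probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $M$.
\begin{itemize}
\item[\rm(a)] $\int u^-d\pi_1=c_0/M^2$ and $\int u^-d\pi_0=0$.
\item[\rm(b)] For any given $s\in[1,M]$: $\int u^-d\pi_1=c_0/(Ms)$ and $\int u^-d\pi_0\le e^{-s}c_0/(Ms)$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with (b). Put $\varepsilon=c_0/(Ms)$, and let $P$ range over the real polynomials of degree at most $M$. The pairs of probability measures on $[-1,1]$ form a compact convex set, so the minimax theorem gives
\begin{multline*}
\max_{\pi_0,\pi_1}\inf_P\Big\{\int(u^--P)\,d\pi_1+\int(P-e^su^-)\,d\pi_0\Big\}\\
=\inf_P\Big\{\max_{[-1,1]}(u^--P)+\max_{[-1,1]}(P-e^su^-)\Big\}.
\end{multline*}
The infimum on the left is $-\infty$ unless the moments agree. If the common value is at least $\varepsilon$, we obtain a pair with matching moments and $\int u^-d\pi_1\ge\varepsilon+e^s\int u^-d\pi_0$. Mixing both measures with the same multiple of the point mass at $0$ then proves (b).

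Suppose that the common value is less than $\varepsilon$. After adding a constant, some $P$ satisfies
\[
u^-\le P(u)\le e^su^-+\varepsilon,\qquad |u|\le1 .
\]
Let $Q(u)=(P(u)-P(0))/u$, and let $\|Q\|$ be its maximum modulus on $[-1,1]$. For $1/(4M)\le|u|\le1$ we have $|Q(u)|\le e^s+4M\varepsilon\le e^s+1$. For $|u|\le1/(4M)$ we have $|Q'(u)|\le2M\|Q\|$. Hence $\|Q\|\le e^s+1+\|Q\|/2$, and so $\|Q\|\le4e^s$. It follows that
\[
|P(z)|\le9(s/M)e^{3s}\qquad\text{for complex }|z|\le2s/M .
\]

Let $r$ be the least integer with $2^r\ge9s^2e^{3s}/c_0$, and let $P_r$ be the Taylor polynomial of $P$ of degree $r$ at $0$. By Cauchy's estimate, $|P-P_r|\le\varepsilon$ on $|z|\le s/M$. In particular $|P_r|\le2\varepsilon$ on $[0,s/M]$. Since $10\varepsilon\le s/M$, inequality \eqref{extrap} gives
\[
10\varepsilon\le P(-10\varepsilon)\le\varepsilon+2\varepsilon\exp\big(2r\sqrt{10c_0}/s\big).
\]
But $r/s$ is at most an absolute constant times $1+\log(1/c_0)$. For small $c_0$ the exponent is thus at most $1$, which is a contradiction.

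For (a), put $\varepsilon=c_0/M^2$ and repeat the minimax argument with $\pi_0$ restricted to $[0,1]$. We must now exclude a polynomial $P$ with $P\ge u^-$ on $[-1,1]$ and $P\le\varepsilon$ on $[0,1]$. By \eqref{extrap}, it would satisfy $10\varepsilon\le P(-10\varepsilon)\le\varepsilon e^{2\sqrt{10c_0}}\le\varepsilon e^2$, which is false.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(a)]
Assume without loss of generality that $d\notin S$, and let $X$ be uniform on $[0,1]^d$. Let $1/h$ be the least multiple of $3$ with $h^\beta\le a_n$. Then $h^\beta\asymp a_n$ and $nh^{d+2\beta}\le\log n$. Divide the slab $1/3\le x^{(d)}\le2/3$ into $K=h^{-d}/3$ cubes of side $h$. We have $n^c\le K\le n$.

Let $\psi$ be a nonzero $C^\infty$ function with values in $[0,1]$ and support in $(0,1)^d$, and let $\psi_i$ be $\psi$ transported to the $i$th cube. Let $\varphi$ be a $C^\infty$ probability density with support in $(0,1/3)$. For $\lambda\in[0,1/2]$ and $\xi\in[-1,1]^K$, put
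\begin{equation}
\label{family}
m(x)=\eta\Big(\varphi\big(x^{(d)}-\tfrac23\big)-\lambda\varphi\big(x^{(d)}\big)+h^\beta\sum_{i=1}^K\xi_i\psi_i(x)\Big).
\end{equation}
If the constant $\eta\le1$ is small enough, then $|m|\le1$ and all these distributions belong to $\PP$. Indeed, the H\"older norm of $m$ is at most $C\eta$, and so is that of its partial integral $\widehat m$. For $\PP_2$ one also uses $\mu(S_{x,\|x-z\|})\ge c\|x-z\|^d$ on the cube, and the analogous bound for $\widehat\mu$.

We have $\widehat m\ge\eta(1/2-h^\beta)>0$. So the constant decision $1$ is optimal given $\widehat X$, and \eqref{excess} gives
\begin{equation}
\label{delta}
\Delta=\int m^-\,d\mu=\eta\lambda+Z,\qquad
Z=\frac{\eta h^\beta\int\psi}{3K}\sum_{i=1}^K\xi_i^- .
\end{equation}

Let $M=\lceil10\log n\rceil$. Under prior $0$ the $\xi_i$ are i.i.d.\ with law $\pi_0$, and under prior $1$ they are i.i.d.\ with law $\pi_1$, for a pair from Lemma~\ref{priors} chosen below. The value of $\lambda$ is the same under both priors.

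We first compare the two resulting distributions of the sample. Condition on the features. Under either prior, the labels in different cubes are independent of each other and of the labels outside the slab. The latter have the same law under both priors. Suppose that cube $i$ contains the points $x_1,\dots,x_{n_i}$. Given $\xi_i$, their labels have the density
\[
\prod_{l=1}^{n_i}\big(1+y_l\,\eta h^\beta\xi_i\psi_i(x_l)\big)
\]
with respect to independent fair signs. Expand the product and average over $\xi_i$. The terms of degree at most $M$ agree under the two priors. The products of distinct signs are orthonormal, so the squared $L_2$ distance between the two averaged densities is at most $4\sum_{r>M}\binom{n_i}rh^{2\beta r}$. Its expectation over the features is at most
\begin{equation}
\label{tail}
4\sum_{r>M}\frac{(nh^{d+2\beta})^r}{r!}\le4e^{-M}e^{e\log n}\le4n^{-7}.
\end{equation}
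Summing over the cubes, the total variation distance between the two distributions of the sample is at most $Kn^{-7/2}\to0$.

Put $t_0=\eta/2$ and let $t\in[0,t_0]$. It remains to choose $\lambda$ and the priors so that, with probability $1-o(1)$, we have $\Delta\le t$ under prior $0$ and $\Delta\ge t+c\delta_n(t)$ under prior $1$. Under either prior, the standard deviation of $Z$ is at most $a_nK^{-1/2}$.

\emph{Case $t<\rho_nK^{-1/4}$.} Here $\delta_n(t)\asymp\rho_n/\log n$ and $t=o(\delta_n(t))$. Take $\lambda=0$ and the pair of Lemma~\ref{priors}(a). Under prior $0$ we have $\Delta=0$. Under prior $1$ we have $\EXP Z\asymp a_n/M^2\asymp\delta_n(t)$, and Chebyshev's inequality gives the claim.

\emph{Case $t\ge\rho_nK^{-1/4}$.} Take the pair of Lemma~\ref{priors}(b) with $s=\log(e+\rho_n/t)$. Then $1\le s\le\log n$ and $\delta_n(t)=\rho_n/s$. Let $v$ be the mean of $Z$ under prior $1$. Then $v\asymp\delta_n(t)$ and $v\le\rho_n/4$. Put $w=\min\{t,v/2\}$, and choose $\lambda$ with $\eta\lambda=t-w$. Since $e^{-s}\le\min\{1/e,\,t/\rho_n\}$, the mean of $Z$ under prior $0$ is at most
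\[
\min\{v/e,\ t/4\}\le(2/e)w .
\]
Moreover $a_nK^{-1/2}=o(w)$, uniformly in $t$. So with probability $1-o(1)$ we have $Z\le w$ under prior $0$, and $Z\ge3v/4$ under prior $1$. By \eqref{delta}, these imply $\Delta\le t$ and $\Delta\ge t+v/4$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}(b)]
Take $t=t_0$ in part (a), so that $\delta_n(t_0)\asymp\rho_n$. Comparing an estimate of $\Delta$ with $t_0+c\delta_n(t_0)/2$ gives a test. By Markov's inequality and the preceding proof, the mean absolute error of the estimate is at least a constant times $\rho_n$ for some member of the family \eqref{family}. On this family, \eqref{Lstar} and \eqref{delta} give $\Delta=\PROB\{Y=-1\}-L^*$. An estimate of $L^*$ therefore yields an estimate of $\Delta$ with an additional error of at most $n^{-1/2}=o(\rho_n)$. So the same lower bound holds for $L^*$.
\end{proof}

\subsection{Proof of Theorem~\ref{white}}

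\begin{proof}
Call $n$ the precision of the observation. By sufficiency, an observation of precision $3n$ can be turned, by randomization, into independent observations whose precisions sum to at most $3n$. Use one of precision $n$ as the pilot sample, and others of precision $N$ as the blocks. Let $\mu$ be Lebesgue measure on the cube, draw the $X_l'$ from $\mu$, and put $m=f$, $g_n=1$ and $H=Ca_n$.

Let $m_j$ be the orthogonal projection of the observation onto the piecewise polynomials of degree at most $\underline\beta$ on cubes of side $h_j$. Here $h_j$ and $\nu_j$ are as in the proof of Lemma~\ref{base}. Then $m_j(x)$ is Gaussian, with bias at most $Ch_j^\beta$ and variance at most $C/\nu_j$. For $j\ge1$ we have $\Var\int\phi\,m_j\le N^{-1}\int\phi^2$, since a projection does not increase the norm. Thus Lemma~\ref{base}(a)--(c) hold. Part (d) is not needed, because $|\Delta'-\int f^-|\le\Lambda\mu(\G^c)$. The proof of Theorem~\ref{upper} now applies to $\Delta=\int f^-$, with the bound $|f|\le\Lambda$ in place of $|m|\le1$ and with truncation to $[0,\Lambda]$.

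For the lower bounds, let $f$ be given by \eqref{family}, with the same priors. The sufficient statistic for $\xi_i$ is normal with mean $b\xi_i$ and variance $1$, where $b^2=n\eta^2h^{d+2\beta}\int\psi^2\le\log n$. Its density with respect to the standard normal law is
\[
\sum_{r\ge0}\frac{(b\xi_i)^r}{\sqrt{r!}}\,e_r,
\]
where the $e_r$ are the orthonormal Hermite polynomials. The squared $L_2$ distance between the two averaged densities is therefore at most $4\sum_{r>M}b^{2r}/r!\le4n^{-7}$, as in \eqref{tail}. The rest of the proof of Theorem~\ref{lower} for $\Delta$ is unchanged.

This proves (b), and it shows that the minimax error of estimating $\int f^-$ is of order $\rho_n$. Finally, $\int|f|=\int f+2\int f^-$, and $\int f$ can be estimated with error $n^{-1/2}=o(\rho_n)$. This proves (a).
\end{proof}

\end{document}
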